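\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\LARGE\bfseries The exact convergence order of an active-set\\[4pt] augmented Lagrangian method\\[4pt] at degenerate solutions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
We study the primal-dual augmented Lagrangian method of Cristofari, Di Pillo, Liuzzi and Lucidi. It moves the variables estimated as active to their bounds and, independently, takes a Newton step in the other variables. We ask how many such steps are needed to square the error when $m$ active bounds have a zero multiplier. The quadratic rate stated for the method would mean one step, but that statement does not hold: for every value of the active-set parameter, convergence can be linear on a well-conditioned quadratic program. We prove that the answer is $\lceil m/2\rceil+1$ once the parameter is below an explicit problem-dependent threshold and the subproblems are solved accurately enough. This number is optimal for every $m$, and the worst-case R-order is exactly $2^{1/(\lceil m/2\rceil+1)}$, however small the parameter is. The worst case is attained by strongly convex cubic polynomials, from an open set of starting points.

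\bigskip
\noindent\textbf{Keywords.} Constrained optimization. Augmented Lagrangian methods. Active-set methods. Strict complementarity. Multi-step quadratic convergence.

\bigskip
\noindent\textbf{MSC subject classifications.} 90C30. 65K05. 49M15.

\section{Introduction}

This paper concerns the local behavior of Newton-type steps for the problem
\begin{equation}\label{prob}
\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad \ell\le x\le u,
\end{equation}
where $\ell,u\in\R^n$ satisfy $\ell_i<u_i$ for all $i$, and $f\colon\R^n\to\R$, $h\colon\R^n\to\R^p$ have locally Lipschitz continuous second derivatives. We call a bound \emph{degenerate} at a KKT point if it is active and its multiplier is zero. Strict complementarity means that no bound is degenerate.

Cristofari, Di Pillo, Liuzzi and Lucidi~\cite{CDLL} combined the augmented Lagrangian scheme of ALGENCAN~\cite{ABMS} with an active-set Newton step. Their method, P-D ALM, estimates the active bounds by a rule derived from~\cite{FL}, which depends on a parameter $\nu>0$. The variables estimated as active are moved to the bounds. The other variables and the multipliers are updated by a Newton step that takes no account of this move. Under strict complementarity, the estimate settles down along consecutive Newton steps and the move vanishes. A degenerate bound, however, may enter and leave the estimate infinitely often.

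Several methods are known to be superlinearly convergent without strict complementarity, among them those in~\cite{DLP,FL,FLP,HUU,LM}. In particular, the local algorithms in~\cite{DLP,FL} include the constraints estimated as active in the Newton system. For first-order primal-dual methods, identification and linear rates at degenerate solutions were recently obtained in~\cite{DILY}. On the other hand, the superlinear rates of the methods in~\cite{Ber,CDLR}, which treat the two groups of variables separately, are proved under strict complementarity. For P-D ALM, a quadratic rate without strict complementarity is stated in~\cite[Theorem~2]{CDLL} (we refer to the arXiv version throughout). We will see that this statement is not correct. This leads to the following question, which does not seem to have been considered: \emph{how many steps does the method need to square the error when $m$ bounds are degenerate?}

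The answer is $q=\lceil m/2\rceil+1$, and it has two parts. First, if $\nu$ is below a threshold determined by the second-order data at the solution, then
\[
\|z_{k+q}-z^*\|\le K\|z_k-z^*\|^2
\]
for the primal-dual iterates $z_k$ (Theorem~\ref{th:upper}). The reason is that each step which fails to square the error lowers the dimension of a certain subspace. Second, for every $m$ and every small $\nu$, there are strongly convex problems on which the error is squared only once every $q$ steps (Theorem~\ref{th:lower}). So the worst-case R-order is $\sqrt2$ for $m=1,2$, it is $\sqrt[3]2$ for $m=3,4$, and it tends to $1$ as $m$ grows.

Multi-step quadratic rates are classical for the restarted conjugate gradient method~\cite{Cohen} and for Broyden's method~\cite{Gay}. From those works we take the general idea of deriving such a rate from finite termination on a linear model. There the number of steps is governed by the dimension of the problem, whereas here it depends only on the number of degenerate bounds.

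The remaining sections are arranged as follows. Section~\ref{sec:prel} fixes the notation and recalls P-D ALM. Section~\ref{sec:dir} analyzes one Newton step and then a run of consecutive steps. In Section~\ref{sec:rate}, we obtain the rate of the whole algorithm and indicate how a quadratic rate can be restored. Section~\ref{sec:ex} shows that the restrictions on the parameters cannot be dropped and that the rate is sharp. Section~\ref{sec:concl} contains some final remarks.

\section{Notation and Preliminary Results}\label{sec:prel}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean norm and the sup-norm, and for the matrix norms they induce. The projection onto a box $Z$ is $\mathcal P_Z$. Index sets used as subscripts select subvectors and submatrices. The vector of all ones is $\one$, the indicator vector of an index set $P$ is $\one_P$, and $E_P:=\operatorname{diag}(\one_P)$. We write $a\asymp b$ if $a/b$ stays between two positive constants. A sequence with errors $e_k$ has \emph{R-order at least} $\rho>1$ if $e_k\le\exp(-a\rho^k)$ for some $a>0$ and all large $k$. It has \emph{R-order exactly} $\rho$ if $\log(1/e_k)\asymp\rho^k$ for large $k$.

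For $z=(x,\mu)\in\R^{n+p}$, let $L(z):=f(x)+\mu^Th(x)$ and
\[
F(z):=\begin{pmatrix}\nabla_xL(z)\\ h(x)\end{pmatrix},\qquad
J(z):=F'(z)=\begin{pmatrix}\nabla^2_{xx}L(z)&\nabla h(x)\\ \nabla h(x)^T&0\end{pmatrix}.
\]
A pair $z^*=(x^*,\mu^*)$ is a KKT pair if $x^*$ is feasible and $\nabla_{x_i}L(z^*)$ is nonnegative when $x_i^*=\ell_i$, nonpositive when $x_i^*=u_i$, and zero otherwise. We split the active bounds into
\begin{align*}
I_0&:=\{i\colon x_i^*\in\{\ell_i,u_i\},\ \nabla_{x_i}L(z^*)\ne0\},\\
I_1&:=\{i\colon x_i^*\in\{\ell_i,u_i\},\ \nabla_{x_i}L(z^*)=0\},
\end{align*}
and we set
\[
m:=|I_1|,\qquad r:=\lceil m/2\rceil,\qquad q:=r+1,\qquad J^*:=J(z^*).
\]
In Sections~\ref{sec:prel}--\ref{sec:rate}, we work under the regularity conditions of~\cite[Theorem~2]{CDLL}. Here $Z:=[\ell,u]\times[\bar\mu_{\min},\bar\mu_{\max}]^p$, where $\bar\mu_{\min}<\bar\mu_{\max}$ are the multiplier safeguards of the method.

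\begin{assumption}\label{ass}
The point $z^*\in Z$ is a KKT pair satisfying the following conditions.
\begin{itemize}
\item LICQ: the vectors $\nabla h_1(x^*),\dots,\nabla h_p(x^*)$ and $\one_{\{i\}}$, $i\in I_0\cup I_1$, are linearly independent.
\item SSOSC: $y^T\nabla^2_{xx}L(z^*)y>0$ for all $y\ne0$ with $\nabla h(x^*)^Ty=0$ and $y_{I_0}=0$.
\end{itemize}
\end{assumption}

\subsection{The Primal-Dual Augmented Lagrangian Method}

Given $\nu>0$ and $z\in Z$, the active-set estimate of~\cite{CDLL} is $\B(z):=\mathcal L(z)\cup\mathcal U(z)$, where
\begin{align*}
\mathcal L(z)&:=\{i\colon\nabla_{x_i}L(z)>0,\ x_i-\ell_i\le\nu\,\kappa_i(x)\nabla_{x_i}L(z)\},\\
\mathcal U(z)&:=\{i\colon\nabla_{x_i}L(z)<0,\ u_i-x_i\le-\nu\,(1-\kappa_i(x))\nabla_{x_i}L(z)\},\\
\kappa_i(x)&:=\frac{(u_i-x_i)^2}{(\ell_i-x_i)^2+(u_i-x_i)^2}\in[0,1].
\end{align*}
Let $B=\B(z)$ and $B^c:=\{1,\dots,n+p\}\setminus B$, so that $B^c$ includes the indices of the multipliers. The direction $d=d(z)$ is given by $d_i=\ell_i-x_i$ for $i\in\mathcal L(z)$, by $d_i=u_i-x_i$ for $i\in\mathcal U(z)$, and by
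\begin{equation}\label{newton}
J(z)_{B^cB^c}\,d_{B^c}=-F(z)_{B^c}.
\end{equation}
The \emph{Newton step} is the map $\T(z):=\mathcal P_Z(z+d(z))$. With the augmented Lagrangian function $L_a(x,\mu;\epsilon):=L(x,\mu)+\|h(x)\|^2/\epsilon$, the method reads as follows.

\medskip
\noindent\textbf{P-D ALM~\cite{CDLL}.} Choose $\beta,\eta,\theta\in(0,1)$, $\Delta_0,\epsilon_0>0$, $\{\tau_k\}\searrow0$ and $z_0\in Z$. At iteration $k$, let $z_k=(x_k,\bar\mu_k)$.
\begin{itemize}
\item If $d(z_k)$ exists and $\|d(z_k)\|\le\Delta_k$, the Newton step is \emph{accepted}. Set $z_{k+1}=\T(z_k)$, $\Delta_{k+1}=\beta\Delta_k$ and $\epsilon_{k+1}=\epsilon_k$.
\item Otherwise, find $x_{k+1}\in[\ell,u]$ such that
\begin{equation}\label{sub}
\|x_{k+1}-\mathcal P_{[\ell,u]}(x_{k+1}-\nabla_xL_a(x_{k+1},\bar\mu_k;\epsilon_k))\|_\infty\le\tau_k.
\end{equation}
Set $\mu_{k+1}=\bar\mu_k+2h(x_{k+1})/\epsilon_k$, $z_{k+1}=\mathcal P_Z(x_{k+1},\mu_{k+1})$ and $\Delta_{k+1}=\Delta_k$. Set $\epsilon_{k+1}=\epsilon_k$ if $\|h(x_{k+1})\|_\infty\le\eta\|h(x_k)\|_\infty$, and $\epsilon_{k+1}=\theta\epsilon_k$ if not.
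\end{itemize}

We call an index set $B$ \emph{admissible} if $I_0\subseteq B\subseteq I_0\cup I_1$. The only result of~\cite{CDLL} that we use is the following identification property, which goes back to~\cite{FL}.

\begin{proposition}[{\cite[Proposition~1]{CDLL}}]\label{prop:id}
For all $z\in Z$ close enough to $z^*$, the set $\B(z)$ is admissible, $x_i^*=\ell_i$ for $i\in\mathcal L(z)$, and $x_i^*=u_i$ for $i\in\mathcal U(z)$.
\end{proposition}

\section{Direction Analysis}\label{sec:dir}

In this section, we study the map $\T$ near $z^*$, leaving the acceptance test aside.

\subsection{Error of a Single Step}

For every admissible $B$, the matrix $J^*_{B^cB^c}$ is nonsingular. Indeed, take a vector in its kernel and extend it by zeros to $(y,\lambda)\in\R^{n+p}$. Then $y_{I_0}=0$, $\nabla h(x^*)^Ty=0$ and $y^T\nabla^2_{xx}L(z^*)y=0$, so that $y=0$ by SSOSC. Hence $\nabla h(x^*)\lambda$ is supported on $B$, and $\lambda=0$ by LICQ.

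We can therefore define a matrix $M_B$ of order $n+p$ by
\[
(M_B\xi)_B:=0,\qquad (M_B\xi)_{B^c}:=-(J^*_{B^cB^c})^{-1}J^*_{B^cB}\,\xi_B.
\]
We also set
\[
\Gamma:=\max\Bigl\{1,\max_{B\text{ admissible}}\|M_B\|\Bigr\},\qquad
\Lambda:=1+\|J^*\|,\qquad s(z):=E_{\B(z)}(z-z^*).
\]
The vector $s(z)$ collects the gaps between the variables estimated as active and their bounds. The next lemma shows that it produces a first-order term in the error.

\begin{lemma}\label{lem:step}
There is $C\ge0$ such that, for all $z\in Z$ close enough to $z^*$, the direction $d(z)$ is well defined and, with $e:=\|z-z^*\|$,
\begin{gather}
\|z+d(z)-z^*-M_{\B(z)}s(z)\|\le Ce^2,\label{e:exp}\\
\|\T(z)-z^*\|\le\Gamma\|s(z)\|+Ce^2,\label{e:T}\\
e/(4\Gamma)\le\|d(z)\|\le4\Gamma e,\label{e:d}\\
\|s(z)\|\le\nu\Lambda e+\|(x-x^*)_{I_0}\|.\label{e:s}
\end{gather}
If $f$ is quadratic and $h$ is affine, we can take $C=0$.
\end{lemma}

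\begin{proof}
Let $B=\B(z)$ and $\xi=z-z^*$. By Proposition~\ref{prop:id}, $B$ is admissible and $d_B=-\xi_B$. There are finitely many admissible sets, so $J(z)_{B^cB^c}$ has a uniformly bounded inverse near $z^*$. Since $F(z^*)_{B^c}=0$, we have
\begin{equation}\label{taylor}
F(z)_{B^c}=J(z)_{B^cB^c}\,\xi_{B^c}+J(z)_{B^cB}\,\xi_B+O(e^2).
\end{equation}
Then~\eqref{newton} gives $(\xi+d)_{B^c}=-J(z)_{B^cB^c}^{-1}J(z)_{B^cB}\,\xi_B+O(e^2)$. Replacing $J(z)$ by $J^*$ changes the right-hand side by $O(e^2)$, which proves~\eqref{e:exp}. All the remainders vanish if $F$ is affine.

Inequality~\eqref{e:T} follows from~\eqref{e:exp}, because $z^*\in Z$ and $\mathcal P_Z$ is non-expansive. Next, we may assume $Ce\le1/2$. Since $\|s(z)\|\le\min\{e,\|d\|\}$, from~\eqref{e:exp} we get
\[
\|d\|\le e+\Gamma e+e/2\qquad\text{and}\qquad e\le(1+\Gamma)\|d\|+e/2,
\]
and these imply~\eqref{e:d}. Finally, for $i\in B\cap I_1$, the definition of the estimate gives $|\xi_i|\le\nu|F_i(z)|=\nu|F_i(z)-F_i(z^*)|$. As $\|F(z)-F(z^*)\|\le\Lambda e$ near $z^*$, we obtain~\eqref{e:s}.
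\end{proof}

The term $M_{\B(z)}s(z)$ is the one missing from the proof of~\cite[Theorem~2]{CDLL}. The variables in $\B(z)$ are at their optimal values after the step, but not necessarily at the point where~\eqref{newton} is formed.

\subsection{Consecutive Steps}

We now define the threshold for $\nu$. Let
\[
\mathcal A:=\{E_PM_B\colon B\text{ admissible},\ P\subseteq I_1\setminus B\}.
\]
Let $\mathcal V$ be the family of the ranges of all products $A_{j-1}\cdots A_0E_P$, where $0\le j\le r$, $P\subseteq I_1$ and $A_0,\dots,A_{j-1}\in\mathcal A$ (for $j=0$, the product is $E_P$). Both families are finite. So there is a largest $\gamma\in(0,1]$ such that
\begin{equation}\label{gamma}
A\in\mathcal A\text{ is injective on }V\in\mathcal V
\quad\Longrightarrow\quad\|Av\|\ge\gamma\|v\|\ \text{ for all }v\in V.
\end{equation}
Every matrix counts as injective on $\{0\}$. We set
\begin{equation}\label{nustar}
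\nu^*:=\frac1{2\Lambda\Gamma}\min\Bigl\{\gamma,\ \frac\beta{16\Gamma^2}\Bigr\}.
\end{equation}
This number depends only on $J^*$, $I_0$, $I_1$ and $\beta$.

Up to second-order terms, the gaps are propagated by matrices in $\mathcal A$. When $\nu\le\nu^*$, the estimate forces them to shrink faster than an injective matrix would allow. This is the idea behind the next result.

\begin{proposition}\label{prop:local}
Let $0<\nu\le\nu^*$. There is $K\ge0$ with the following property. If $z_0\in Z$ is close enough to $z^*$ and $(x_0)_{I_0}=x^*_{I_0}$, then the points $z_{j+1}=\T(z_j)$ are well defined, and $e_j:=\|z_j-z^*\|$ satisfies
\[
e_{j+1}\le2\nu\Lambda\Gamma e_j\quad(j\ge0)\qquad\text{and}\qquad e_q\le Ke_0^2.
\]
If $f$ is quadratic and $h$ is affine, then $z_q=z^*$.
\end{proposition}

\begin{proof}
Write $B_j=\B(z_j)$ and $s_j=s(z_j)$. As long as $z_j$ is close to $z^*$, we have
\begin{equation}\label{onbound}
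(z_{j+1}-z^*)_{B_j}=0,
\end{equation}
and so the variables in $I_0$ stay at their bounds. Take $e_0$ so small that $Ce_0\le\nu\Lambda\Gamma$. By~\eqref{e:T}, \eqref{e:s} and induction, $e_{j+1}\le2\nu\Lambda\Gamma e_j\le e_j$ for all $j$.

Let $P_j\subseteq I_1\cap B_j$ be the support of $s_j$. By~\eqref{onbound}, $P_{j+1}\subseteq I_1\setminus B_j$. Therefore $A_j:=E_{P_{j+1}}M_{B_j}$ belongs to $\mathcal A$, and
\begin{equation}\label{disjoint}
|P_0|+|P_1|\le m\le2r.
\end{equation}
For $i\in P_{j+1}$, the entry $(x_{j+1})_i$ is close to the bound $x_i^*$ and different from it. It thus lies in $(\ell_i,u_i)$, which means that the projection has not changed it. Hence $s_{j+1}=E_{P_{j+1}}(z_j+d(z_j)-z^*)$, and~\eqref{e:exp} yields
\begin{equation}\label{rec1}
\|s_{j+1}-A_js_j\|\le Ce_0^2.
\end{equation}
On the other hand, \eqref{e:s}, \eqref{e:T} and~\eqref{nustar} give
\begin{equation}\label{rec2}
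\|s_{j+1}\|\le\nu\Lambda e_{j+1}\le\frac\gamma2\|s_j\|+Ce_0^2.
\end{equation}

Now define
\[
v_0:=s_0,\qquad v_{j+1}:=A_jv_j,\qquad V_0:=\operatorname{range}E_{P_0},\qquad V_{j+1}:=A_jV_j.
\]
Then $v_j\in V_j$, and $V_j\in\mathcal V$ for $j\le r$. Since $\|A_j\|\le\Gamma$, from~\eqref{rec1} we have
\begin{equation}\label{shadow}
\|s_j-v_j\|\le C_1e_0^2\quad(0\le j\le q),\qquad\text{where }C_1:=q\Gamma^qC.
\end{equation}

We claim that $A_j$ is injective on $V_j$ for some $j\le r$. If not, then
\[
\dim V_0>\dim V_1>\dots>\dim V_{r+1}\ge0.
\]
This implies $|P_0|=\dim V_0\ge r+1$ and $|P_1|\ge\dim V_1\ge r$, contradicting~\eqref{disjoint}.

For such a $j$, relations~\eqref{gamma}, \eqref{rec2} and~\eqref{shadow} give
\[
\gamma\|v_j\|\le\|v_{j+1}\|\le\|s_{j+1}\|+C_1e_0^2\le\frac\gamma2\|v_j\|+3C_1e_0^2.
\]
It follows that $\|v_j\|\le6C_1e_0^2/\gamma$ and $\|s_j\|\le7C_1e_0^2/\gamma$. Using~\eqref{e:T} and $j+1\le q$, we conclude that
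\[
e_q\le e_{j+1}\le\frac{8\Gamma C_1}\gamma\,e_0^2.
\]
If $f$ is quadratic and $h$ is affine, then $C_1=0$.
\end{proof}

\section{Convergence Rate Analysis}\label{sec:rate}

To pass from $\T$ to P-D ALM, we must show that the Newton step is eventually always accepted. This requires some control on the points returned by the subproblem solver, because~\eqref{sub} allows the variables in $I_0$ to be off their bounds.

\begin{theorem}\label{th:upper}
Let $\{z_k\}$ be generated by P-D ALM with $0<\nu\le\nu^*$, and let it converge to a point $z^*$ satisfying Assumption~\ref{ass}. Suppose that at least one of the following conditions holds:
\begin{itemize}
\item[(i)] $\tau_k=o(\beta^k)$;
\item[(ii)] for all large $k$, any point $x_{k+1}$ computed by~\eqref{sub} satisfies $(x_{k+1})_{I_0}=x^*_{I_0}$.
\end{itemize}
Then, for all large $k$, the Newton step is accepted, $\epsilon_k$ is constant, and
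\[
\|z_{k+1}-z^*\|\le2\nu\Lambda\Gamma\|z_k-z^*\|,\qquad
\|z_{k+q}-z^*\|\le K\|z_k-z^*\|^2,
\]
where $q=\lceil m/2\rceil+1$. In particular, the R-order is at least $2^{1/q}$. If $f$ is quadratic and $h$ is affine, then $z^*$ is reached in finitely many iterations.
\end{theorem}

\begin{proof}
Let $e_k=\|z_k-z^*\|$. We first show that
\begin{equation}\label{I0}
\|(x_k-x^*)_{I_0}\|=o(\Delta_k).
\end{equation}
For large $k$, an accepted step gives $(x_{k+1})_{I_0}=x^*_{I_0}$. So we only need to consider case~(i), along an infinite sequence of iterations $k$ where the step is not accepted. For these iterations,
\[
\nabla_xL_a(x_{k+1},\bar\mu_k;\epsilon_k)=\nabla_xL(x_{k+1},\mu_{k+1}).
\]
If $i\notin I_0\cup I_1$, then $x_i^*\in(\ell_i,u_i)$, and~\eqref{sub} implies $\nabla_{x_i}L(x_{k+1},\mu_{k+1})\to0$. By LICQ, the corresponding rows of $\nabla h(x^*)$ form a matrix of rank $p$. Hence $\mu_{k+1}\to\mu^*$. For $i\in I_0$, it follows that $\nabla_{x_i}L(x_{k+1},\mu_{k+1})\to\nabla_{x_i}L(z^*)\ne0$, so the $i$th entry of the projection in~\eqref{sub} is eventually $x_i^*$. Thus $|(x_{k+1})_i-x_i^*|\le\tau_k$. Since $\Delta_{k+1}\ge\beta^{k+1}\Delta_0$, we obtain~\eqref{I0}.

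Next, infinitely many steps are accepted. Otherwise $\Delta_k$ would be eventually constant, while $d(z_k)\to0$ by~\eqref{e:d}, and the test would be passed. If the step is accepted at a large iteration $k$, then $e_k\le4\Gamma\Delta_k$ by~\eqref{e:d}. Lemma~\ref{lem:step}, \eqref{I0} and~\eqref{nustar} then give
\begin{align*}
\|d(z_{k+1})\|\le4\Gamma e_{k+1}
&\le4\Gamma\bigl(\nu\Lambda\Gamma e_k+\Gamma\|(x_k-x^*)_{I_0}\|+Ce_k^2\bigr)\\
&\le\bigl(16\nu\Lambda\Gamma^3+o(1)\bigr)\Delta_k\le\beta\Delta_k=\Delta_{k+1}.
\end{align*}
So the next step is accepted too, and by induction all later steps are. Proposition~\ref{prop:local} now applies with any sufficiently late iterate as its starting point. The R-order follows by iterating $Ke_{k+q}\le(Ke_k)^2$.
\end{proof}

Under strict complementarity we have $q=1$, and the rate is quadratic. Note also that $\gamma$ is used only for the $q$-step estimate. Eventual acceptance and the linear estimate hold whenever $\nu\le\beta/(32\Lambda\Gamma^3)$.

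A quadratic rate for every $m$ is restored by replacing~\eqref{newton} with
\begin{equation}\label{coupled}
J(z)_{B^cB^c}\,d_{B^c}=-F(z)_{B^c}-J(z)_{B^cB}\,d_B,
\end{equation}
at the cost of one matrix-vector product. This direction is not new: it amounts to including the estimated bounds as equations in the Newton system, as in~\cite{DLP,FL}. We record that it is compatible with the acceptance test.

\begin{proposition}\label{prop:fix}
Let P-D ALM be run with~\eqref{coupled} in place of~\eqref{newton}, for any $\nu>0$ and any $\{\tau_k\}\searrow0$. If $\{z_k\}$ converges to a point satisfying Assumption~\ref{ass}, then it converges Q-quadratically.
\end{proposition}

\begin{proof}
Since $d_B=-\xi_B$, the new term cancels the second term on the right of~\eqref{taylor}. Hence $\|z+d(z)-z^*\|=O(\|z-z^*\|^2)$ and $\|d(z)\|\asymp\|z-z^*\|$. As above, infinitely many steps are accepted. After a late accepted step, $\|d(z_{k+1})\|=O(\|d(z_k)\|^2)\le\beta\Delta_k$. So all later steps are accepted, and the rate follows.
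\end{proof}

\section{Worst-Case Examples}\label{sec:ex}

We return to the original direction~\eqref{newton}. All our examples have only bound constraints, so we write $x$ in place of $z$. Their solution is $x^*=0$, and $e_k=\|x_k\|$. To put them in the form~\eqref{prob} with $p=1$, add a variable $\zeta\in[-1,1]$ and the constraint $\zeta=0$, and start $\zeta$ and its multiplier at zero (with $\bar\mu_{\min}\le0\le\bar\mu_{\max}$). Both then remain zero. In particular, the additional feasibility test in the implementation of~\cite{CDLL} is always passed.

Most of the examples are built from
\begin{equation}\label{f0}
f_0(x)=\tfrac12y^TSy+\tfrac12(w-y)^TR(w-y),\qquad x=(y,w)\in[0,1]^m\times[-1,1]^m,
\end{equation}
where $S$ and $R$ are symmetric, with spectra in $[1/2,2]$ and $[1,4]$, respectively. Since $\|x\|^2\le3\|y\|^2+2\|w-y\|^2$ and $\|w-y\|^2\le2\|x\|^2$, the Hessian $H$ of $f_0$ has spectrum in $[1/6,10]$. Assumption~\ref{ass} holds, $I_0$ is empty, and $I_1$ consists of the indices of $y$. We write
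\[
g(x):=\nabla_yf_0(x)=Sy-R(w-y),\qquad\mathcal K:=\{(y,w)\colon y\ge0\}.
\]
Given a set $B$ of indices of $y$, define $\hat y$ and $y^+$ by
\begin{equation}\label{Phi}
\hat y_i=y_i,\quad y_i^+=0\quad(i\in B),\qquad
(S\hat y)_i=0,\quad y_i^+=\max\{\hat y_i,0\}\quad(i\notin B),
\end{equation}
and let $\Phi_B(y,w):=(y^+,\hat y)$. The map $\Phi_B$ is continuous and positively homogeneous, and it depends only on $y_B$. The unconstrained minimizer of $f_0$ for fixed $y_B$ is $(\hat y,\hat y)$. Therefore, near the origin, the Newton step for $f_0$ is $\T(x)=\Phi_{\B(x)}(x)$.

\begin{definition}
A point $x=(y,w)\in\mathcal K$ has \emph{type} $B$ if
\[
0<y_i<\tfrac12\nu g_i(x)\quad(i\in B),\qquad y_i>\nu g_i(x)\quad(i\notin B).
\]
\end{definition}

The points of type $B$ form a relatively open cone in $\mathcal K\setminus\{0\}$. For the variables $y_i$, we have $\kappa_i\in[1/2,1]$ when $y_i\le1/2$. Together with Proposition~\ref{prop:id}, this shows that $\B(x)=B$ for every point of type $B$ in a suitable neighborhood of the origin.

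\subsection{The Restrictions on the Parameters}

The next result disproves~\cite[Theorem~2]{CDLL} for every fixed $\nu$. This includes $\nu=10^{-6}$, the value that the implementation in~\cite{CDLL} uses near a solution. It also shows that no threshold depending only on the dimension and on bounds for the spectrum of the Hessian can replace $\nu^*$.

\begin{proposition}\label{prop:linear}
Let $\nu>0$ and $0<\delta\le\min\{\nu/2,\beta,1/2\}$. There is a problem~\eqref{f0} with $m=2$ on which P-D ALM, from starting points arbitrarily close to the solution, accepts every Newton step and gives $e_{k+1}=\delta e_k>0$ for all $k$.
\end{proposition}

\begin{proof}
Take
\[
S=\begin{pmatrix}1&-\delta\\-\delta&1\end{pmatrix},\quad
R=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\quad
\xi=\bigl((\delta,0),(\delta,1)\bigr),\quad\xi'=\bigl((0,\delta),(1,\delta)\bigr).
\]
Then $g(\xi)=(1+\delta,-2-\delta^2)$, so $\xi$ has type $\{1\}$. From~\eqref{Phi}, $\Phi_{\{1\}}(\xi)=\delta\xi'$. By symmetry, $\xi'$ has type $\{2\}$ and $\Phi_{\{2\}}(\xi')=\delta\xi$. For small $t>0$, the Newton steps from $x_0=t\xi$ thus produce $t\delta\xi',t\delta^2\xi,\dots$. They are all accepted, since $\|d(x_k)\|=\delta^k\|d(x_0)\|\le\beta^k\Delta_0$.
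\end{proof}

A condition on the subproblems is needed as well, even under strict complementarity. Consider $f(x)=x_1+\frac12(x_2-2x_1)^2$ on $[0,1]\times[-1,1]$, with any $\nu>0$, a small $\Delta_0$, and $\tau_k=\beta^{k/2}\Delta_0$. Near the origin, the estimate is $\{1\}$. Suppose that iteration $2j$ starts at $(t,2t)$, with $t=\Delta_{2j}=\beta^j\Delta_0$. The direction $(-t,0)$ is accepted. The next direction, $(0,-2t)$, is rejected. The subproblem solver may then return $(\beta t,2\beta t)$, whose residual in~\eqref{sub} is $\beta t\le\tau_{2j+1}$. This pattern can repeat forever, and the resulting sequence converges only R-linearly.

\subsection{Sharpness of the Rate}

We now construct a problem on which the subspaces in the proof of Proposition~\ref{prop:local} lose only one dimension at a time. Let $r\ge1$ and $m=2r-1$. Index the entries of $y$ and $w$ by $i=-(r-1),\dots,r-1$, and read entries outside this range as zero. The map $\pi(i):=i+(-1)^i$ is an involution that pairs each integer with one of its two neighbors. Define the symmetric matrices $G$ and $\Pi$ by
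\[
(Gy)_i:=(-1)^i(y_{i+1}-y_{i-1})=y_{\pi(i)}-y_{2i-\pi(i)},\qquad(\Pi y)_i:=y_{\pi(i)}.
\]
In~\eqref{f0}, take
\begin{equation}\label{SR}
S:=I-cG,\qquad R:=2I-\Pi+\frac1{2r}\one\one^T,\qquad c:=\frac1{100r}.
\end{equation}
These matrices have the required spectra, and $\|S\|_\infty\le2$, $\|R\|_\infty\le4$. The estimates will run through the sets
\[
D_j:=\{-(j-1),-(j-3),\dots,j-1\},\quad j=r,\dots,1,\qquad D_0:=\emptyset.
\]
Note that $i\in D_{j-1}$ if and only if both neighbors of $i$ are in $D_j$. For small $\omega>0$, let
\[
\psi_i:=\cos(\omega i)-(-1)^i\sin(\omega i),\qquad\delta:=2c\sin\omega.
\]
The addition formulas give
\begin{equation}\label{eig}
c(-1)^i(\psi_{i+1}-\psi_{i-1})=\delta\psi_i,\qquad|i|\le r-2.
\end{equation}

\begin{lemma}\label{lem:chain}
Let $0<\nu\le c/4$, and let $\omega$ be so small that $\|\psi-\one\|_\infty\le c$ and $0<\delta\le\nu/10$. If $1\le j\le r$ and $y_{D_j}=\psi_{D_j}$, then $(y^+,\hat y)=\Phi_{D_j}(y,w)$ has type $D_{j-1}$, and $y^+_{D_{j-1}}=\delta\psi_{D_{j-1}}$.
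\end{lemma}

\begin{proof}
For $i\notin D_j$, we have $\hat y_i=c(G\hat y)_i$, and so $|\hat y_i|\le2c\|\hat y\|_\infty$. Since $2c<1$, the sup-norm of $\hat y$ is attained on $D_j$. Thus $|\hat y_i|\le2c(1+c)\le3c$ for $i\notin D_j$. Consequently,
\[
\|y^+\|_\infty\le3c,\qquad\|\hat y-y^+-\one_{D_j}\|_\infty\le3c.
\]
The vector $g^+:=g(y^+,\hat y)=Sy^+-R(\hat y-y^+)$ therefore satisfies
\[
\|g^++R\one_{D_j}\|_\infty\le18c<\frac1{4r}.
\]
If $\pi(i)\in D_j$, then $i\notin D_j$ by parity, and $(R\one_{D_j})_i=-1+j/(2r)\in[-1,-1/2]$. Otherwise, $(R\one_{D_j})_i\ge1/(2r)$. Hence
\begin{equation}\label{signs}
g_i^+\in[1/4,5/4]\ \text{ if }\pi(i)\in D_j,\qquad g_i^+<0\ \text{ if }\pi(i)\notin D_j.
\end{equation}
We distinguish three cases.
\begin{itemize}
\item[(i)] $i\in D_{j-1}$. Both neighbors of $i$ are in $D_j$, so $\hat y_i=\delta\psi_i$ by~\eqref{eig}. Then $0<y_i^+=\delta\psi_i<\nu/8\le\nu g_i^+/2$.
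\item[(ii)] $i\notin D_{j-1}$ and $\pi(i)\in D_j$. The other neighbor of $i$ is not in $D_j$. Then $y_i^+\ge c(1-c-3c)>c/2>5\nu/4\ge\nu g_i^+$.
\item[(iii)] $\pi(i)\notin D_j$. Then $i\notin D_{j-1}$ and $y_i^+\ge0>\nu g_i^+$.\qedhere
\end{itemize}
\end{proof}

To start the chain, let $\bar g$ have entries $1/\delta$ on $D_r$ and $-1$ elsewhere, and set
\[
\xi_0:=\bigl(y,\ y+R^{-1}(Sy-\bar g)\bigr),\qquad\text{with }y=E_{D_r}\psi.
\]
Then $g(\xi_0)=\bar g$, so $\xi_0$ has type $D_r$ under the hypotheses of Lemma~\ref{lem:chain}. Define $\xi_{i+1}:=\Phi_{D_{r-i}}(\xi_i)$ for $0\le i<r$. By the lemma and homogeneity, the $y$-part of $\xi_i$ equals $\delta^i\psi$ on $D_{r-i}$. Since $D_1=\{0\}$ and $\psi_0=1$, we obtain
\begin{equation}\label{chain}
\xi_i\text{ has type }D_{r-i},\qquad\|\xi_i\|\asymp\delta^{i-1}\quad(0\le i\le r),\qquad\xi_r=\delta^{r-1}v,
\end{equation}
where $v:=\Phi_{\{0\}}(\one_{\{0\}},0)$. The vector $v$ and the constants in~\eqref{chain} depend only on $r$, and the vectors $\xi_i$ depend only on $r$ and $\omega$.

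It remains to choose the higher-order terms of the objective function so that the last step of the chain starts a new chain.

\begin{theorem}\label{th:lower}
Let $m\ge1$, $r=\lceil m/2\rceil$, $q=r+1$ and $\bar\nu=1/(400r)$. There are a box and a matrix $H$ with spectrum in $[1/6,10]$ such that $x^*=0$ minimizes $f_0(x)=\frac12x^THx$ on the box with exactly $m$ degenerate bounds, and the following holds for all $\beta\in(0,1)$ and $\Delta_0>0$.
\begin{itemize}
\item[(a)] For every $\nu\in(0,\bar\nu]$, there are starting points arbitrarily close to $x^*$ from which P-D ALM needs exactly $q$ iterations to minimize $f_0$.
\item[(b)] For every $\nu\in(0,\bar\nu]$, there is a cubic polynomial $f$ such that, from a nonempty open set of starting points, P-D ALM converges to $x^*$ with
\[
e_{jq}\asymp e_{jq+1}\asymp\dots\asymp e_{jq+q-1},\qquad e_{(j+1)q}\asymp e_{jq}^2\qquad(j\ge0).
\]
So the convergence is not $(q-1)$-step superlinear, and its R-order is exactly $2^{1/q}$.
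\item[(c)] There is one function $f$ with Lipschitz continuous Hessian such that, for every $\nu\in(0,\bar\nu]$, P-D ALM converges with R-order exactly $2^{1/q}$ from some starting points arbitrarily close to $x^*$.
\end{itemize}
In (b) and (c), $f$ is strongly convex on the box, $\nabla f(0)=0$ and $\nabla^2f(0)=H$. In all three cases, every Newton step is accepted.
\end{theorem}

All these problems have the same $\nu^*$, since they have the same second-order data. They also have $I_0=\emptyset$. So Theorem~\ref{th:upper} applies to them whenever $\nu\le\min\{\bar\nu,\nu^*\}$.

\begin{proof}
It is enough to treat $m=2r-1$. For $m=2r$, append a variable in $[0,1]$ and add half its square to the objective function. Near the origin, this variable is never estimated as active, and it is zero after the first step. So let $f_0$ be given by~\eqref{f0} and~\eqref{SR}, and note that $\bar\nu=c/4$.

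\medskip
(a) Choose $\omega$ as in Lemma~\ref{lem:chain}. For small $t>0$, by~\eqref{chain} the Newton steps from $t\xi_0$ produce the nonzero points $t\xi_1,\dots,t\xi_r$. The estimate at $t\xi_r$ is empty, so the next point is $0$. These $q$ steps are accepted if $t$ is small enough.

\medskip
(b) Fix $\omega$ as in Lemma~\ref{lem:chain}. Let $b=H\xi_0$, $\bar v=v/\|v\|^2$ and $f=f_0+\phi$, where
\[
\phi(x):=\alpha\Bigl[(\bar v^Tx)^2\,b^Tx-\tfrac23(b^Tv)(\bar v^Tx)^3\Bigr]
\]
and $\alpha>0$ is so small that $f$ is strongly convex on the box. The polynomial $\phi$ is homogeneous of degree three, and $\nabla\phi(v)=\alpha H\xi_0$. Let $\T$ be the Newton step for $f$.

Let $\Psi_0$ be the identity and $\Psi_{i+1}:=\Phi_{D_{r-i}}\circ\Psi_i$ for $0\le i<r$. By continuity and~\eqref{chain}, there is a compact neighborhood $W$ of $\xi_0$ in $\mathcal K$ such that $\Psi_i(\xi)$ has type $D_{r-i}$ for all $\xi\in W$ and $0\le i\le r$. Moreover, $\Psi_r(\xi)=\lambda(\xi)v$, where $\lambda(\xi)$ is the entry $y_0$ of $\Psi_{r-1}(\xi)$. The function $\lambda$ is continuous and positive on $W$.

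Suppose that $t\downarrow0$ and that $\xi'\in\mathcal K$ tends to a point $\bar\xi$ of type $B$. Then $\nabla f(t\xi')/t\to H\bar\xi$ and $\nabla^2f(t\xi')\to H$. The inequalities defining the type are strict, so eventually $\B(t\xi')=B$, and $\T(t\xi')/t\to\Phi_B(\bar\xi)$. By induction and compactness,
\begin{equation}\label{blow}
\T^i(t\xi)/t\to\Psi_i(\xi)\quad\text{as }t\downarrow0,\text{ uniformly for }\xi\in W\qquad(0\le i\le r),
\end{equation}
and the estimate at $x=\T^r(t\xi)$ is empty for all small $t$. At this point, Euler's identity $\nabla^2\phi(x)x=2\nabla\phi(x)$ gives
\[
x+d(x)=x-\nabla^2f(x)^{-1}\nabla f(x)=\nabla^2f(x)^{-1}\nabla\phi(x).
\]
Now $\nabla\phi(x)/t^2\to\alpha\lambda(\xi)^2H\xi_0$, and $\xi_0\in\mathcal K$. Hence
\[
\frac{\T^q(t\xi)}{\alpha\lambda(\xi)^2t^2}\to\xi_0\quad\text{as }t\downarrow0,\text{ uniformly for }\xi\in W.
\]

It follows that, for small $\bar t$, the map $\T^q$ sends $X:=\{t\xi\colon0<t\le\bar t,\ \xi\in W\}$ into itself. The set $X$ has nonempty interior. For $x_0\in X$, the Newton iterates satisfy $x_{jq}\in t_jW$, where $t_0\le\bar t$ and $t_{j+1}\asymp t_j^2$. By~\eqref{blow}, $e_{jq+i}\asymp t_j$ for $0\le i\le r$. This proves the relations in~(b).

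Finally, reduce $\bar t$ so that $t_{j+1}\le\beta^qt_j$ for all $j$. By~\eqref{e:d}, $\|d(x_{jq+i})\|\le C'\bar t\beta^{jq}$ for $0\le i\le r$, with $C'$ independent of $\bar t$. So all the steps are accepted if $C'\bar t\le\beta^q\Delta_0$.

\medskip
(c) Here we let $\delta$ tend slowly to zero from one chain to the next. Let $\xi_0^j,\dots,\xi_r^j$ be the chain obtained with $\delta=1/j$, for $j\ge j_0$. We take $j_0$ so large that Lemma~\ref{lem:chain} applies to all these chains with $\nu=\bar\nu$. For a small $a_{j_0}\in(0,1/3)$, define
\[
a_{j+1}:=(j+1)^{-r}a_j^2,\qquad x_{j,i}:=a_j\,j^{r-1}\xi_i^j\quad(0\le i\le r).
\]
From~\eqref{chain},
\begin{equation}\label{sizes}
x_{j,r}=a_jv,\qquad\|x_{j,i}\|\asymp a_j\,j^{r-i},\qquad\|x_{j+1,0}\|\asymp a_j^2.
\end{equation}

By~\eqref{signs} applied to $D_1=\{0\}$, we have $g_l(v)<0$ for all $l\ne1$. Choose a closed ball $U$ centered at $v$, of radius at most $\|v\|/2$, on which these inequalities still hold. Let $\chi$ be a $C^\infty$ function supported in $U$ and equal to $1$ near $v$. Define
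\[
f:=f_0+\sum_{j\ge j_0}\phi_j,\qquad\phi_j(x):=-\chi(x/a_j)\,(x-a_jv)^THx_{j+1,0}.
\]
The sets $a_jU$ are pairwise disjoint, because $a_{j+1}<a_j/3$, and they do not contain the origin. By~\eqref{sizes}, the derivatives of $\phi_j$ of order $l\le3$ are $O(a_j^{3-l})$. So the series converges in $C^2$, and its partial sums have uniformly bounded third derivatives. Therefore $\nabla^2f$ is Lipschitz continuous, $\nabla f(0)=0$ and $\nabla^2f(0)=H$. Also, $\|\nabla^2f-H\|=O(a_{j_0})$ everywhere, so $f$ is strongly convex if $a_{j_0}$ is small. The function $f$ does not depend on $\nu$.

Now fix $\nu\in(0,\bar\nu]$, and let $j$ be large enough for~\eqref{chain} to hold with this $\nu$. For $i<r$, the set $D_{r-i}$ contains an index $l\in\{0,-1\}$, and $g_l(x_{j,i})>0$. So $x_{j,i}$ has a neighborhood that meets no positive multiple of $U$. On it $f=f_0$, and thus $\T(x_{j,i})=x_{j,i+1}$ for large $j$. At $x_{j,r}=a_jv$, we have
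\[
\nabla f(a_jv)=H(a_jv-x_{j+1,0}),\qquad\nabla^2f(a_jv)=H.
\]
Since $v$ has type $\emptyset$ and $\nabla f(a_jv)/a_j\to Hv$, the estimate is empty for large $j$. Hence $\T(x_{j,r})=x_{j+1,0}$.

The recursion $\log(1/a_{j+1})=2\log(1/a_j)+r\log(j+1)$ shows that $2^{-j}\log(1/a_j)$ increases to a finite positive limit. Start from $x_0=x_{j_1,0}$, with $j_1$ large. By~\eqref{sizes}, the Newton iterates satisfy $\log(1/e_k)\asymp2^{j_1+k/q}$, with constants independent of $j_1$ and $k$. So their R-order is exactly $2^{1/q}$. If $j_1$ is large enough, we also have $\|d(x_k)\|\le4\Gamma e_k\le\beta^k\Delta_0$ for all $k$, and every step is accepted.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined the worst-case local rate of P-D ALM at a solution that satisfies LICQ and SSOSC and has $m$ degenerate bounds. With a small enough active-set parameter and accurate enough subproblem solutions, the method squares the error every $\lceil m/2\rceil+1$ iterations. No further reduction of the parameter improves this number. If either restriction is dropped, the convergence can be linear.

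These results are asymptotic, and they do not conflict with the numerical experience reported in~\cite{CDLL}, since even a step that fails to square the error reduces it by a factor $O(\nu)$. Still, the right-hand side~\eqref{coupled} costs little and removes the dependence of the rate on $m$, $\nu$ and $\{\tau_k\}$.

In Theorem~\ref{th:lower}, the polynomial example depends on $\nu$, while the example that works for all small $\nu$ is not analytic. We do not know the worst-case order for one fixed analytic problem in the limit $\nu\to0$.

\end{document}
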